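\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{d_{\rm TV}}

\title[Sublinear testing in graphical models]{Sublinear testing in graphical
models: how many variables must be observed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

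\begin{document}

\begin{abstract}
Known tests of whether the graph of a Gaussian graphical model is a tree, or
has a small separation number, read few entries of the covariance matrix, but
they involve every one of the $n$ variables. We ask how many variables are
needed if only graphs that are far from the null hypothesis must be rejected.
For trees the answer is $\Theta(n^{3/4})$, and it is attained by a
capture--recapture test. For separation number at most $k$, with $k\geq2$ and
bounded degrees, the answer is $\Theta(n/\log n)$, and this is also the optimal
number of covariance queries. If the test may miss the separation number by a
large constant factor, both quantities drop to $n^{1-\Theta(1/k)}$.
\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model describes the conditional independences of a random
vector $X=(X_1,\ldots,X_n)$ by a graph $G=(V,E)$ on $V=\{1,\ldots,n\}$. The
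covariance matrix $\Sigma$ of $X$ belongs to
\[
M(G)=\{\Sigma\text{ positive definite}:\ (\Sigma^{-1})_{uv}=0
\text{ for all distinct non-adjacent }u,v\}.
\]
For very large $n$, Lugosi, Truszkowski, Velona and Zwiernik \cite{LTVZ}
proposed to access $\Sigma$ one entry at a time. They showed that a generic
model on a connected graph of bounded degree and bounded treewidth can be
learned from $n\operatorname{polylog}n$ such \emph{covariance queries}.
Devroye, Lugosi and Zwiernik \cite{DLZ} then showed that the structural
assumption can itself be tested within a similar budget. Their procedures
decide whether $G$ is a tree, and they approximate its separation number.

Every variable takes part in these procedures. When each variable requires its
own sensor or assay, this may be the dominant cost. We therefore ask:
\emph{can one test that a graphical model is a tree, or has a small separation
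number, without ever observing most of its variables?}

The obstacle is that the variables left out act as latent variables. A marginal
of a tree model is usually not a tree model. Conversely, a model on a graph
full of triangles can be exactly a marginal of a tree model, so that no rank
constraint ever reveals its cycles.

\subsection*{Property testing}
We use the separation number of \cite{DLZ}. Thus $\sn(G)\leq k$ means that
every $W\subseteq V$ with $|W|\geq k+2$ has a partition $S,A,A'$ with
$|S|\leq k$, with $1\leq|A|,|A'|\leq\frac23|W|$, and with no edge between $A$
and $A'$. The graphs with $\sn(G)\leq1$ are the forests. A clique on $k+2$
vertices has separation number larger than $k$.

We call $G$ \emph{$\epsilon$-far} from a property if at least $\epsilon n$
vertices must be deleted to obtain it. Deleting vertices amounts to
conditioning on the corresponding variables. For the properties considered
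here, counting deleted edges instead changes $\epsilon$ by at most a factor
$\Delta$, the maximum degree. For $1\leq k\leq k'$ we study the problem
\begin{equation}\label{eq:test}
H_0:\ \sn(G)\leq k\qquad\text{against}\qquad
H_1:\ G\text{ is $\epsilon$-far from }\sn\leq k'.
\end{equation}
Throughout, $G$ is connected and $\Sigma$ is strongly faithful to $G$, the
genericity condition of \cite{LTVZ,DLZ} recalled in Section~\ref{sec:prelim}.
The case $k=k'=1$ is \emph{tree testing}. A test is an adaptive randomized
algorithm that errs with probability at most $1/3$ under either hypothesis. It
is \emph{one-sided} if it never rejects under $H_0$.

If adjacency lists of a bounded-degree graph can be queried, problems of this
kind take a constant number of queries \cite{GR,BSS,EHNO}. A covariance oracle
does not point to the neighbors of a vertex, and so these local explorations
are unavailable. The closest work in our model is by Burova, Calvillo, Lugosi
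and Zwiernik \cite{BCLZ}. They assume that $G$ is a tree and test features such
as its diameter by sampling vertices, at sublinear cost if the diameter to be
tested is large. Our question concerns the assumption itself. Bennett, Black,
Nayyeri and Warton \cite{BBNW} recognize trees among unweighted graphs with
$n-1$ effective resistance queries. Parnas and Ron \cite{PR} test whether most
entries of a matrix agree with a tree metric. This does not help here, since
the hard alternatives below give exact tree metrics.

\subsection*{Observational budget}
A query of $\Sigma_{uv}$ \emph{observes} the variables $u$ and $v$. We count
both queries and observed variables, in the worst case. A lower bound on the
number of observed variables is, up to a factor two, a lower bound on the
number of queries. As in \cite{DLZ}, the oracle is exact.

\subsection*{Main contributions}
Our first result determines the number of variables needed for tree testing.

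\begin{thm}[Simplified version of Theorems~\ref{th:tree} and~\ref{th:treelow}]
Let $1/n\leq\epsilon\leq1/100$. The number of variables that a tree test must
observe is of order
\[
s=\min\{n,\ n^{3/4}/\sqrt\epsilon\}.
\]
It is attained, without any assumption on the degrees, by a test that makes
$\cO(\Delta s\log n)$ queries.
\end{thm}

The test infers the branch points of the tree spanned by one sample, and counts
how many of them turn up in a second sample. If each vertex is sampled with
probability $p$, then $\epsilon n$ triangles cause a deficit of order at least
$\epsilon np^3$, while the count fluctuates by $\cO(p\sqrt n)$. This explains
the exponent.

The polynomial saving is special to trees.

\begin{thm}[Simplified version of Theorems~\ref{th:exact} and~\ref{th:low}]
Fix $k=k'\geq2$, a degree bound $\Delta\geq k+2$ and a small enough
$\epsilon>0$. The optimal number of queries for \eqref{eq:test} and the optimal
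number of observed variables are both $\Theta(n/\log n)$.
\end{thm}

It returns if, as in \cite{DLZ}, the separation number only has to be
approximated.

\begin{thm}[Simplified version of Theorems~\ref{th:gap} and~\ref{th:low}]
Fix $k\geq1$, $k'\geq65k$, a degree bound $\Delta\geq k'+2$ and a small enough
$\epsilon>0$. Problem \eqref{eq:test} has a one-sided test with
$\cO(n^{1-1/(200k)})$ queries, and every test observes
$\Omega(n^{1-1/(k+1)})$ variables.
\end{thm}

The rate $n/\log n$ is familiar from estimating the support size of a
distribution \cite{VV,WY}, and we borrow linear estimators and moment matching
from that literature \cite{GT,RRSS,VV,WY}. Two further ingredients are needed
here. One expresses the local statistics of an arbitrary bounded-degree graph
through the emptiness of certain sets that can be sampled. The other isolates a
small part of the graph, at a constant average cost per sampled vertex, without
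finding the separator that bounds it.

\subsection*{Notation}
We write $\Sigma_{A,B}$ for a submatrix, $G_U$ for an induced subgraph and
$\tw(G)$ for the treewidth. The ball of radius $r$ around $v$ is $B_r(v)$. The
set $N(U)$ consists of the vertices outside $U$ with a neighbor in $U$, and
$\partial U$ of the vertices in $U$ with a neighbor outside. A
\emph{$p$-sample} of a set contains each element independently with probability
$p$. Total variation distance is denoted by $\TV$.

Section~\ref{sec:prelim} collects facts on separation and faithfulness. Trees
are treated in Section~\ref{sec:tree} and larger separation numbers in
Section~\ref{sec:sn}. Section~\ref{sec:ng} comments on other distributions.

\section{Faithfulness and marginal models}\label{sec:prelim}

\subsection{Separation in graphs}
A set $S$ \emph{separates} $A$ from $B$ if it meets every path from $A$ to $B$,
one-vertex paths included. The set $S$ may intersect $A$ and $B$. Let
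$\kappa(A,B)$ be the least size of such a set.

For $U\subseteq V$, the \emph{marginal graph} $G^U$ joins two vertices of $U$
if $G$ has a path between them with no interior vertex in $U$. For subsets of
$U$, separation in $G^U$ is the same as separation in $G$. A vertex of
$U\setminus\partial U$ has the same neighbors in both graphs.

We need two results on treewidth. If $\tw(G)<k$, then for every $U\subseteq V$
there is a set $S$ such that
\begin{equation}\label{eq:half}
|S|\leq k\quad\text{and}\quad |C\cap U|\leq|U|/2
\text{ for all components $C$ of }G\setminus S;
\end{equation}
see \cite{RS2}. Conversely, suppose that the vertex set $W$ of every subgraph
has a partition $S,A,A'$ with $|S|\leq k$, $|A|,|A'|\leq\frac23|W|$ and no edge
between $A$ and $A'$, where empty parts are allowed. Then $\tw(G)\leq15k$
\cite[Theorem~1]{DN}.

\begin{lem}\label{lem:sn}
Let $k\geq1$.
\begin{enumerate}
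\item[(i)] Two or more disjoint non-empty subsets of $W$, each of size at most
$\frac23|W|$, can be merged into exactly two such subsets.
\item[(ii)] The property $\sn\leq k$ passes to subgraphs and to disjoint unions.
\item[(iii)] If $\sn(G)\leq k$ then $\tw(G)\leq15k$. If $\tw(G)<k$ then
$\sn(G)\leq k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Add the subsets to the first group in decreasing order of size, until the
group has at least $|W|/3$ elements or only one subset is left.

Hence, to verify the definition of $\sn\leq k$ for a set $W$, it is enough to
delete at most $k$ vertices and divide the others into at least two non-empty,
mutually non-adjacent \emph{pieces} of size at most $\frac23|W|$.

(ii) The claim for subgraphs is clear. If no member of a disjoint union
contains more than two thirds of $W$, nothing needs to be deleted. Otherwise
let $W'$ be the part of $W$ in that member. If $|W'|\geq k+2$, use the
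partition of $W'$. If not, delete all but one vertex of $W'$. In both cases
$W\setminus W'$, if non-empty, is one more piece.

(iii) Sets of at most $k+1$ vertices trivially satisfy the condition of
\cite{DN}, which gives the first claim. For the second, apply \eqref{eq:half}
to $G_W$ with $U=W$. This suffices unless only one component remains, in which
case $|W|\leq2k$. Then take a vertex $v$ of degree less than $k$ in $G_W$,
which exists because $\tw(G_W)<k$. Delete $k$ other vertices, including all
neighbors of $v$. The two pieces have sizes $1$ and $|W|-k-1\in[1,|W|/2]$.
\end{proof}

\subsection{Faithfulness and electrical networks}

\begin{defn}
A matrix $\Sigma\in M(G)$ is \emph{strongly faithful} to $G$ if
$\rk\Sigma_{A,B}=\kappa(A,B)$ for all $A,B\subseteq V$.
\end{defn}

By \cite[Theorem~2.15]{STD}, the inequality $\rk\Sigma_{A,B}\leq\kappa(A,B)$
holds on all of $M(G)$, and strongly faithful matrices are dense in $M(G)$.
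Under our assumptions $\Sigma$ has no zero entry, and $\Sigma_{U,U}$ determines
all separation statements among subsets of $U$.

For the lower bounds we need a supply of such matrices. Fix a root $o\in V$.
Given resistances $\varrho\in(0,\infty)^E$, let $L_\varrho$ be the Laplacian
with edge weights $1/\varrho_e$, and define the \emph{network model}
\[
\Sigma(\varrho)=(L_\varrho+e_oe_o^T)^{-1}\in M(G).
\]
Marginalization is a Schur complement of $\Sigma^{-1}$, so it obeys the usual
circuit rules. Marginalizing a non-root vertex of degree one, two or three
removes its edge, adds its two resistances in series, or replaces its star by a
triangle, respectively. The star--triangle map is a diffeomorphism of
$(0,\infty)^3$.

\begin{lem}\label{lem:generic}
The matrix $\Sigma(\varrho)$ is strongly faithful for almost every $\varrho$.
\end{lem}

\begin{proof}
The matrices in $M(G)$ whose inverse is negative on every edge form a non-empty
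open set. Choose a strongly faithful $\Sigma$ in it. Its entries are positive,
since it is the inverse of an irreducible Stieltjes matrix. Let $D$ be diagonal
with $D_{vv}=\Sigma_{vo}/\sqrt{\Sigma_{oo}}$. Then $D\Sigma^{-1}D$ is negative
on the edges and its vector of row sums is $e_o$. So
$D^{-1}\Sigma D^{-1}=\Sigma(\varrho_0)$ for some $\varrho_0$, and this matrix
is strongly faithful. The minors of $\Sigma(\varrho)$ are rational in
$\varrho$. Those that are non-zero at $\varrho_0$ are therefore non-zero almost
everywhere.
\end{proof}

\section{Testing if $G$ is close to a tree}\label{sec:tree}

A \emph{block} of $G$ is a maximal $2$-connected subgraph or a bridge. Let $T$
be the tree whose nodes are the vertices and the blocks of $G$, each block
being adjacent to its vertices. A vertex separates $A$ from $B$ in $G$ exactly
when it lies on all paths of $T$ from $A$ to $B$. We root $T$ at $o$ and write
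$u\wedge v$ for the lowest common ancestor, or \emph{meet}, of $u$ and $v$.
Every node counts as its own ancestor.

A block $B$ has $|B|-1$ children. So $G$ is a tree if and only if the meet of
any two vertices is a vertex. Our test checks this statistically.

\subsection{Finding the branch points of a sample}
Of the three meets formed from vertices $u,v,w$, either all coincide, or two
coincide and the third is strictly lower. Put
\[
\gamma(u,v)=\frac{\Sigma_{uv}}{\Sigma_{uo}\Sigma_{vo}}.
\]

\begin{lem}\label{lem:triple}
Let $u,v,w\in V$, not necessarily distinct.
\begin{enumerate}
\item[(i)] If $v\wedge w$ is strictly below $u\wedge v=u\wedge w$, then
$\gamma(u,v)=\gamma(u,w)\neq\gamma(v,w)$.
\item[(ii)] If the three meets coincide, the three values of $\gamma$ are all
equal when the meet is a vertex, and pairwise different when it is a block.
\end{enumerate}
\end{lem}

\begin{proof}
The equality $\gamma(u,v)=\gamma(u,w)$ says that $\Sigma_{\{u,o\},\{v,w\}}$ has
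rank one. It therefore holds exactly when some vertex of $G$ lies on all paths
of $T$ from $\{u,o\}$ to $\{v,w\}$.

In case (i), these paths all contain the segment from $u\wedge v$ to
$v\wedge w$. The segment has an edge, so it contains a vertex of $G$. On the
other hand, the path from $v$ to $w$ is disjoint from the path from $o$ to $u$.
Hence $\gamma(v,w)\neq\gamma(v,u)$.

In case (ii), the common meet lies on all four paths. It is the only node
shared by the path from $u$ to $v$ and the path from $o$ to $w$. The same holds
for every ordering of $u,v,w$.
\end{proof}

Thus $\cO(1)$ queries tell which of the three meets of a triple, if any, is
strictly lowest. For $o\in W\subseteq V$, the \emph{skeleton} $T_W$ is the
rooted tree formed by the nodes $u\wedge v$, $u,v\in W$, under the ancestor
relation. It has fewer than $2|W|$ nodes, and only those in $W$ carry labels. A
\emph{witness} is a block with at least three children in $T_W$.

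The next lemma uses insertion by centroid search, a standard method for latent
trees \cite{KLW,DLZ2}. By Lemma~\ref{lem:triple} it is valid for every graph.

\begin{lem}\label{lem:skeleton}
With $\cO(\Delta|W|\log n)$ queries inside $W$ one can decide whether $T_W$ has
a witness and, if it has none, compute $T_W$.
\end{lem}

\begin{proof}
We insert the vertices one at a time and stop when a witness appears. Until
then, each node has at most $\Delta$ children. Suppose $T_W$ is known and $w$
is a new vertex.

A node $u\wedge v$ fails to be an ancestor of $w$ exactly when it is the
strictly lowest meet of the triple $u,v,w$. We look for the lowest node $y$ of
$T_W$ that is an ancestor of $w$. Asking the ancestor question for a centroid
of the remaining candidates and for its children either finds $y$ or halves
their number. This takes $\cO(\Delta\log n)$ queries in total.

For each child $y'$ of $y$, choose $u'\in W$ below $y'$ and $u\in W$ with
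$u\wedge u'=y$. The triple $u,u',w$ tells whether $w\wedge u'$ is strictly
below $y$. This happens for at most one child, and then $y^*=w\wedge u'$ is a
new node subdividing the edge $yy'$. If it happens for no child, put $y^*=y$.

Now $w\wedge u=y^*$ for any $u\in W$ below $y^*$. So the triple $w,w,u$ tells
whether $w$ equals $y^*$ or is a new child of $y^*$. Finally, if $y^*$ has at
least three children, take descendants of three of them in $W\cup\{w\}$.
Lemma~\ref{lem:triple}(ii) tells whether $y^*$ is a block.
\end{proof}

\subsection{Recapturing the branch points}
A block that is a triangle never becomes a witness. In the skeleton it looks
like a vertex that was not sampled. Unlike a vertex, however, it cannot appear
in a second sample. Algorithm~\ref{alg:tree} exploits this difference.

\begin{algorithm}
Set $p:=8\epsilon^{-1/2}n^{-1/4}$\;
\If{$p\geq1$}{accept if $T_V$ has no witness and exactly $n$ nodes, otherwise
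reject\;}
Draw independent $p$-samples $W_1,W_2$ of $V$\;
\lIf{$|W_1|+|W_2|>40pn$}{accept}
Compute the skeleton of $W_1\cup W_2\cup\{o\}$, and reject if it has a witness\;
Set $Y:=\{u\wedge v:\ u,v\in W_1\cup\{o\}\}$\;
Reject if $|Y\cap W_2|\leq p|Y|-6p\sqrt n$, otherwise accept\;
\caption{$\mathtt{Recapture}(\Sigma,\epsilon)$}\label{alg:tree}
\end{algorithm}

\begin{thm}\label{th:tree}
Let $0<\epsilon<1$ and $s=\min\{n,n^{3/4}/\sqrt\epsilon\}$.
Algorithm~\ref{alg:tree} is a test for \eqref{eq:test} with $k=k'=1$. It
observes $\cO(s)$ variables and makes $\cO(\Delta s\log n)$ queries, with
absolute implied constants.
\end{thm}

\begin{proof}
The costs follow from Lemma~\ref{lem:skeleton}. For $p\geq1$ the answer is
exact, so assume $p<1$. The samples are too large with probability at most
$1/20$. Given $W_1$, the count $|Y\cap W_2|$ has law $\Bin(|Y\cap V|,p)$, and
$p\,\E|Y|\leq p(2pn+1)\leq3p^2n$. By Chebyshev's inequality,
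\begin{equation}\label{eq:recapture}
\bigl||Y\cap W_2|-p|Y\cap V|\bigr|<6p\sqrt n
\end{equation}
with probability at least $11/12$. If $G$ is a tree, there is no witness and
$Y\subseteq V$, so \eqref{eq:recapture} implies acceptance.

Suppose now that $H_1$ holds. Deleting all but one child of each block leaves a
forest. Hence $\sum_B(|B|-2)\geq\epsilon n$, and there are two cases.

Suppose first that the blocks with $|B|\geq4$ contribute at least
$\epsilon n/2$. Such a block has $\lfloor(|B|-1)/3\rfloor\geq(|B|-2)/4$
disjoint triples of children. This gives at least $\epsilon n/8$ disjoint
triples, any of which produces a witness if it lies in $W_1$. The probability
that none does is at most $\exp(-p^3\epsilon n/8)\leq e^{-64}$.

Otherwise at least $\epsilon n/2$ blocks are triangles. A triangle belongs to
$Y$ if its two children lie in $W_1$. The number of triangles for which this
happens is binomial with mean at least $p^2\epsilon n/2=32\sqrt n$. So
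$|Y\setminus V|\geq16\sqrt n$ with probability at least $7/8$. Together with
\eqref{eq:recapture}, this gives $|Y\cap W_2|<p|Y|-10p\sqrt n$, and the test
rejects.

In all cases the error probability is at most
$\frac1{20}+\frac1{12}+\frac18<\frac13$.
\end{proof}

\subsection{A matching lower bound}
Small gadgets that differ only in their triples of vertices would give a lower
bound of order $n^{2/3}$. To reach $n^{3/4}$ we hide them among large gadgets,
which look small after sampling. Heavy elements play a similar role in lower
bounds for testing closeness of distributions \cite{BFRSW}.

\begin{thm}\label{th:treelow}
There is $c>0$ such that, for all large $n$ and $1/n\leq\epsilon\leq1/100$,
every test for \eqref{eq:test} with $k=k'=1$ observes at least
$c\min\{n,n^{3/4}/\sqrt\epsilon\}$ variables. This holds even if it is known
that $\Delta\leq3$.
\end{thm}

\begin{proof}
We construct a random model under each hypothesis, reduce the testing problem
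to sampling from one of two urns, and compare the urns.

\textbf{The two models:}
Let $C$ be a large constant and put
\[
M=\lfloor n/8\rfloor,\quad q=\lceil\epsilon n\rceil,\quad
L=\lceil C\max\{1,\epsilon^{1/2}n^{1/4}\}\rceil,\quad
h=\lfloor M/(2L)\rfloor .
\]
Then $q\leq2\epsilon n\leq M/4$ and $h\to\infty$. Take a path starting at $o$
and attach pendant vertices to $M+2q$ different vertices of it. Call this graph
the comb. From each pendant vertex, a wire leads to a \emph{fork}, where it
divides into a left and a right arm. We call this structure a \emph{site}.

The sites are assigned kinds uniformly at random, subject to the numbers in the
table. The kind determines how many places for vertices each arm has, and
whether the fork is a place for a vertex.
\[
\begin{array}{l|c|c|c|c}
\text{kind}&\text{number of sites}&\text{left}&\text{right}&
\text{fork is a place under}\\ \hline
\text{heavy}&h&L&L&H_0\text{ and }H_1\\
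\text{plain}&M-2q-h&0&0&H_0\text{ and }H_1\\
\text{light }11&q&1&1&H_0\\
\text{light }00&q&0&0&H_0\\
\text{light }10&q&1&0&H_1\\
\text{light }01&q&0&1&H_1
\end{array}
\]
Under both hypotheses there are $M$ fork places, $2q+hL$ left places and as
many right places. This is at most $3M$ in all, so the length of the path can
be chosen to make the number of vertices $n$.

Fix the labels of the comb vertices, and divide the other labels into three
fixed sets of types fork, left and right. Within each type, assign the labels
to the places uniformly at random. A left or right label $v$ sits on its arm at
resistance $\varrho_v$ from the fork. Take the network model and marginalize
the unoccupied forks.

Under $H_0$ the unoccupied forks have degree two, so $G$ is a tree. Under $H_1$
the sites of kind $11$ become $q$ disjoint triangles, so $G$ is $\epsilon$-far
from a forest. In both cases $\Delta\leq3$.

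It remains to fix the numbers $\varrho_v$ and the resistances of the comb edges
and wires. For each placement and each ordering of the $\varrho_v$, the
resistances of $G$ are obtained from linearly independent linear functions of
these parameters by star--triangle maps. By Lemma~\ref{lem:generic}, almost
every choice makes all of the finitely many possible models strongly faithful.
Fix such a choice. The covariance of two vertices is then determined by their
labels and their sites.

\textbf{Reduction to two urns:}
Let $p=1/L$ and $s=\lfloor h/2\rfloor$, and consider a test that observes at
most $s$ variables. Each newly observed label outside the comb occupies a
uniformly random unused place of its type.

Mark every left and right place independently with probability $p$. The
\emph{profile} of a site is its pair of numbers of marked left and right
places. With probability $1-\cO(1/h)$, at least $s$ places of each of these two
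types are marked. By using the marked places in random order, the test can then
be simulated from the following data: the profiles of all sites, and the sites
of $s$ fork places drawn without replacement.

Under both hypotheses the law of these data is invariant under permutations of
the sites. It is therefore enough to compare the joint laws of the multiset of
all profiles and the sequence of profiles of the $s$ drawn sites. Condition on
the kinds and the marks, whose law does not depend on the hypothesis. The
multiset is now fixed. Under $H_\theta$, the sequence is drawn without
replacement from an urn $\mathcal U_\theta$ of $M$ profiles.

The urns differ only in their light sites, whose profiles lie in $\{0,1\}^2$.
So we may merge all other profiles into a fifth color. For an urn with $M$
balls of five colors, $s$ draws with and without replacement differ by at most
$10s/M=\cO(1/C)$ in total variation \cite[Theorem~4]{DF}. Hence we may draw
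with replacement.

\textbf{Comparison of the urns:}
For $\omega\in\{0,1\}^2$, let $N_\theta(\omega)$ be the number of balls of
profile $\omega$ in $\mathcal U_\theta$. By subadditivity of the squared
Hellinger distance, the total variation distance $d$ between the two sequences
of draws satisfies
\[
d^2\leq\frac sM\sum_\omega\Bigl(\sqrt{N_0(\omega)}-\sqrt{N_1(\omega)}\Bigr)^2
\leq\frac sM\sum_\omega\frac{(N_0(\omega)-N_1(\omega))^2}{N_0(\omega)}.
\]
A $\Bin(L,1/L)$ variable takes each of the values $0$ and $1$ with probability
at least $1/4$. So a heavy site has each profile $\omega$ with probability at
least $1/16$. The event $\mathcal A$ that $N_0(\omega)\geq h/32$ for all four
$\omega$ therefore has probability $1-\cO(1/h)$.

The difference $N_0(\omega)-N_1(\omega)$ is a signed sum of independent
indicators, one for each light site. Its mean is
\[
qp^2,\qquad qp(1-p)-qp=-qp^2,\qquad q(1-p)^2+q-2q(1-p)=qp^2
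\]
when $\omega$ has two, one and zero marks, respectively. Each indicator is
constant on the event that its site has no mark, so the variance is at most
$4qp$. Consequently,
\[
\E[d^2\mathbf 1_{\mathcal A}]\leq\frac{64(q^2p^4+4qp)}{M}
=\cO(\epsilon^2np^4+p)=\cO(1/C).
\]
Thus the acceptance probabilities under the two hypotheses differ by
$\cO(C^{-1/2})+o(1)$. This is less than $1/3$ for large $C$. Since $s$ is of
order $n/L$, the theorem follows.
\end{proof}

\begin{rem}
For bounded degrees, Theorems~\ref{th:tree} and~\ref{th:treelow} determine the
number of queries up to a factor $\log n$. We do not know whether this factor
is needed.
\end{rem}

\section{Testing small separation numbers with few queries}\label{sec:sn}

In this section $k$, $k'$, $\epsilon$ and a known degree bound $\Delta$ are
fixed, and implied constants may depend on them. We assume that $n$ is large,
since otherwise all of $\Sigma$ can be queried.

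Querying all pairs in a sample of size $n/\log n$ would be far too expensive.
We first descend into a random part of the graph with about $n^{1/3}$ vertices
(Sections~\ref{sec:cell} and~\ref{sec:descend}). The tests of
Sections~\ref{sec:gap} and~\ref{sec:exact} work inside this part. As in
\cite{FM,LTVZ,DLZ}, balanced splits are found on a random sample. Unlike those
procedures, ours cannot afford to search $V$ for the separator.

\subsection{Finding a balanced cell}\label{sec:cell}
Put $\tau=15k+1$ and $t=3\tau+1$. Call $U\subseteq V$ \emph{splittable} if it
has a partition $U_1,U_2$ with $|U_1|,|U_2|\leq\frac23|U|$ and
$\rk\Sigma_{U_1,U_2}\leq\tau$. Part (ii) below is the argument of Robertson and
Seymour \cite{RS13} for approximating treewidth.

\begin{lem}\label{lem:split}
\begin{enumerate}
\item[(i)] If $\sn(G)\leq k$, every $U$ with $|U|\geq2$ is splittable.
\item[(ii)] If all $t$-element subsets of $R\subseteq V$ are splittable, then
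$\sn(G_R)\leq65k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\tw(G)<\tau$, \eqref{eq:half} gives a set $S$ with $|S|\leq\tau$.
Apply Lemma~\ref{lem:sn}(i) to the non-empty traces on $U$ of the components of
$G\setminus S$ and to the singletons of $U\cap S$. The two resulting sets are
separated by $S$.

(ii) We work in $G_R$. We show by induction on $|C|$ that, if $C$ is connected
and $|N(C)|\leq3\tau$, then $C\cup N(C)$ has a tree decomposition with bags of
size at most $4\tau+1$, one of which contains $N(C)$.

This is trivial if $|C\cup N(C)|<t$. Otherwise extend $N(C)$ to a $t$-element
set $U\subseteq C\cup N(C)$. It splits into $U_1,U_2$ of size at most $2\tau$,
separated by a set $S$ with $|S|\leq\tau$. Take $(U\cup S)\cap(C\cup N(C))$ as
a bag. Each component $C'$ of $C\setminus(U\cup S)$ is smaller than $C$. Its
neighborhood lies in the bag, and in either $U_1\cup S$ or $U_2\cup S$. So
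$|N(C')|\leq3\tau$, and the decomposition for $C'$ can be attached to the bag.

Applied to the components of $G_R$, this gives $\tw(G_R)\leq4\tau$. Hence
$\sn(G_R)\leq4\tau+1\leq65k$.
\end{proof}

For non-empty $A,B\subseteq V$ define
\[
Q(A,B)=\{v\in V:\ \rk\Sigma_{A\cup\{v\},B}=\rk\Sigma_{A,B}\}.
\]
We call this set a \emph{cell} if $|A|\leq\tau$ and $|B|\leq\tau(\Delta+1)$.
There are $n^{\cO(1)}$ cells, and membership in a cell is decided by $\cO(1)$
queries.

\begin{lem}\label{lem:cell}
\begin{enumerate}
\item[(i)] The set $Q=Q(A,B)$ satisfies $|\partial Q|\leq|A|$. Each of its
vertices is joined to $A$ by a path inside $Q$.
\item[(ii)] If $U$ is splittable and $|U|\geq12\tau$, there is a cell
$Q=Q(A,B)$ with
\begin{equation}\label{eq:balanced}
A,B\subseteq U\qquad\text{and}\qquad
\tfrac13|U|\leq|Q\cap U|\leq\tfrac34|U|.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $d=\rk\Sigma_{A,B}\geq1$. Since $\rk\Sigma_{Q,B}=d$, some set $S$ of
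size $d$ separates $Q$ from $B$. Conversely, a vertex $v$ that $S$ separates
from $B$ has $\kappa(A\cup\{v\},B)\leq d$, and so lies in $Q$. Thus $Q$ is the
union of $S$ and the components of $G\setminus S$ that miss $B$. In particular,
$\partial Q\subseteq S$.

By Menger's theorem there are $d$ disjoint paths from $A$ to $B$, each
containing exactly one vertex of $S$. Their initial segments join all of $S$ to
$A$ inside $Q$. As $G$ is connected, every component of $G\setminus S$ has a
neighbor in $S$.

(ii) Let $A\subseteq U_1$ and $B_0\subseteq U_2$ index a largest invertible
submatrix of $\Sigma_{U_1,U_2}$, and let $Q=Q(A,U_2)$. Then $U_1\subseteq Q$.
Also $|Q\cap U_2|\leq\tau$, since the rows of $\Sigma_{U_2,U_2}$ are
independent. So $Q$ satisfies the inequalities in \eqref{eq:balanced}.

By (i), $|N(Q)|\leq\tau\Delta$. For each $u\in N(Q)$ there is $b_u\in U_2$ such
that $\Sigma_{A\cup\{u\},B_0\cup\{b_u\}}$ has rank $|A|+1$. Let $B$ consist of
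$B_0$ and these vertices $b_u$. The cell $Q(A,B)$ contains $Q$ and misses
$N(Q)$. By the second claim of (i), it equals $Q$.
\end{proof}

A cell satisfying \eqref{eq:balanced} can be found from $\Sigma_{U,U}$ by
exhaustive search.

\subsection{Descending into one part}\label{sec:descend}
The call $\mathtt{Split}(V,0)$ of Algorithm~\ref{alg:split} defines a random
partition of $V$, some of whose parts are \emph{flagged}. We never execute the
whole recursion. A \emph{round with rate $p$} does the following.
\begin{enumerate}
\item[(R1)] Pick $z\in V$ uniformly and follow only the calls whose set
contains $z$. This selects each part $R$ with probability $|R|/n$.
\item[(R2)] If $R$ is flagged, reject $H_0$.
\item[(R3)] Otherwise draw two independent $p$-samples of $V$, find their
intersections $W_1,W_2$ with $R$, and query all pairs in $W_1\cup W_2$.
\end{enumerate}
To decide whether $v$ lies in the current set, we go through the chosen cells
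in order. We stop at the first one that contains exactly one of $v$ and $z$.

\begin{algorithm}
Draw a random sequence of $\lceil n^{3/4}\rceil$ distinct vertices of $V$\;
\If{$i\geq4\log n$, or fewer than $\lceil n^{1/12}\rceil$ of them lie in $R$}
{return $R$ as an unflagged part\;}
Let $U$ be the first $\lceil n^{1/12}\rceil$ of them in $R$, and query
$\Sigma_{U,U}$\;
\lIf{no cell satisfies \eqref{eq:balanced}}{return $R$ as a flagged part}
Choose such a cell $Q$\;
Run $\mathtt{Split}(R\cap Q,i+1)$ and $\mathtt{Split}(R\setminus Q,i+1)$\;
\caption{$\mathtt{Split}(R,i)$}\label{alg:split}
\end{algorithm}

\begin{lem}\label{lem:descend}
If $\sn(G)\leq k$, no part is flagged. For every $G$, with probability
$1-o(1)$, all unflagged parts satisfy
\begin{equation}\label{eq:parts}
\tfrac1{10}n^{1/3}\leq|R|\leq2n^{1/3}\qquad\text{and}\qquad
|\partial R|=\cO(\log n).
\end{equation}
If $p\geq n^{-1/5}$, a round makes $\cO(pn)$ queries with probability $1-o(1)$.
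\end{lem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:split}(i) and~\ref{lem:cell}(ii).

Consider one call. By Hoeffding's bounds for sampling without replacement
\cite{Hoe} and a union bound over the cells, the following statements hold
except with probability $\exp(-\Omega(n^{1/12}))$.
\begin{itemize}
\item At least $\lceil n^{1/12}\rceil$ of the drawn vertices lie in $R$ if
$|R|\geq2n^{1/3}$, and fewer do if $|R|\leq n^{1/3}/2$.
\item If $U$ is formed, the proportions of any cell in $U$ and in $R$ differ by
at most $1/20$.
\end{itemize}
There are $n^{\cO(1)}$ calls, so with probability $1-o(1)$ this is true for all
of them. Then each side of a split receives between $1/5$ and $4/5$ of $R$, the
depth limit is never reached, and the size bounds follow. Every edge leaving a
part leaves one of $\cO(\log n)$ cells. By Lemma~\ref{lem:cell}(i), at most
$\tau\Delta$ edges leave a cell. This proves \eqref{eq:parts}.

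A membership test costs $\cO(\log n)$ queries, so (R1) costs
$\cO(n^{3/4}\log^2n)$. On the event above, at most a fraction $(4/5)^i$ of $V$
passes the first $i$ cells. The cost of a membership test, averaged over $V$,
is thus $\cO(1)$. The membership tests in (R3) have a total cost with mean
$\cO(pn)$ and variance $\cO(pn\log n)$, and the pairs cost $\cO(n^{2/3})$.
Chebyshev's inequality completes the proof.
\end{proof}

From now on, a round that exceeds its budget $\cO(pn)$ is abandoned without
rejecting.

\subsection{Testing up to a constant factor}\label{sec:gap}

\begin{thm}\label{th:gap}
For $k'\geq65k$, problem \eqref{eq:test} has a one-sided test that makes
$\cO(n^{1-1/(200k)})$ queries.
\end{thm}

\begin{proof}
Run $\lceil12/\epsilon\rceil$ independent rounds with rate $p=n^{-1/(4t)}$. In
addition to (R2), reject if $W_1$ contains an unsplittable $t$-element set. The
query bound holds because $4t=180k+16\leq200k$. By Lemmas~\ref{lem:split}(i)
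and~\ref{lem:descend}, the test never rejects under $H_0$.

Assume $H_1$ and consider a partition satisfying \eqref{eq:parts}. In each
unflagged part $R$, choose a maximal family of disjoint unsplittable
$t$-element sets, and let $X_R$ be their union. Call a part \emph{bad} if it is
flagged or if $|X_R|\geq\epsilon|R|/2$.

Delete all bad parts, and delete $X_R\cup\partial R$ from each other part. No
edge between different parts is left. By Lemmas~\ref{lem:split}(ii)
and~\ref{lem:sn}(ii), the remaining graph has separation number at most $65k$.
So at least $\epsilon n$ vertices were deleted, and the bad parts cover at
least $(\epsilon/2-o(1))n$ vertices.

In an unflagged bad part, the probability that no member of the family lies in
$W_1$ is at most $\exp(-p^t\epsilon n^{1/3}/(20t))=o(1)$. Hence each round
rejects with probability at least $\epsilon/3$, and the test accepts with
probability at most $e^{-4}$.
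\end{proof}

\subsection{Testing the exact threshold}\label{sec:exact}
For $k'=k$ we count small subgraphs. A sample shows only edges of marginal
graphs, and these may stand for paths through unobserved vertices. The next
result corrects for this. It makes no assumption on the separation number.

\begin{prop}\label{prop:local}
Fix integers $r,b\geq1$, a number $\delta>0$ and a $\{0,1\}$-valued function
$f$ of rooted graphs. There is a constant $C_0$ with the following property.
Let $H$ be a graph on $N$ vertices with maximum degree at most $N^{1/4}$, and
let
\[
F=\#\{v:\ |B_{r+1}(v)|\leq b\text{ and }f(H_{B_r(v)},v)=1\}.
\]
Let $W_1,W_2$ be independent $p$-samples of its vertices, where
$C_0/\log N\leq p<1$. From $p$, the samples and the separation statements among
the sampled vertices, one can compute $\widehat F$ such that
$\P(|\widehat F-F|>\delta N)\to0$ as $N\to\infty$, uniformly in $H$ and $p$.
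\end{prop}

\begin{proof}
We write $F$ as a sum of indicators that certain sets are empty. We then
estimate each indicator and bound the total bias and variance.

\textbf{Candidates:}
A \emph{candidate} is a pair $(v,U)$ with $v\in U$ and $|U|\leq b$, such that
all of $U$ is within distance $r+1$ of $v$ in the marginal graph $H^U$. Let
$I\subseteq U$ consist of the vertices within distance $r$ of $v$ in $H^U$. Let
$J$ be the union of the components of $H\setminus U$ that have a neighbor in
$I$.

If $J=\emptyset$, the vertices of $I$ have the same neighbors in $H$ and in
$H^U$. Breadth-first search from $v$ then agrees in the two graphs for $r+1$
steps. Hence $I=B_r(v)$, $U=B_{r+1}(v)$ and $(H^U)_I=H_I$. For the same reason,
$(v,B_{r+1}(v))$ is a candidate with $J=\emptyset$ whenever
$|B_{r+1}(v)|\leq b$. Summing over all candidates, we get
\begin{equation}\label{eq:F}
F=\sum_{(v,U)}f((H^U)_I,v)\,\mathbf 1\{J=\emptyset\}.
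\end{equation}

An edge of $H^U$ with an end in $I$ comes from a path with interior in $J$.
Therefore $C=I\cup J$ is connected in $H$, and $N(C)=U\setminus I$. We claim
that, for every vertex $y$ and every $j\geq0$,
\begin{equation}\label{eq:count}
\#\{\text{candidates with }y\in C\text{ and }|J|=j\}\leq(j+b+1)^{2b}.
\end{equation}
The count is that of Fomin and Villanger \cite{FV}. Grow $C$ from $y$, always
asking whether the first unexamined neighbor of the current set belongs to $C$.
There are fewer than $j+b$ questions and fewer than $b$ negative answers, and
the positions of the negative answers determine $C$. This leaves at most
$(j+b+1)^b$ sets $C$. Given $C$, there are at most $(j+b)^b$ choices of
$(v,I)$, and $U=I\cup N(C)$.

\textbf{The estimator:}
Choose an integer $a$ so large that
\[
\sum_{j\geq1}(j+b+1)^{2b}(\pi^2j)^{-a/2}\leq\delta/2,
\qquad\text{and let}\qquad
P(x)=\Bigl(\frac{\sin\pi\sqrt x}{\pi\sqrt x}\Bigr)^a.
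\]
The function $P$ is entire, with $P(0)=1$ and $|P(x)|\leq e^{a\pi\sqrt{|x|}}$
for complex $x$. For $j\geq1$ we have $|P(j)|\leq(\pi^2j)^{-a/2}$. Let $d_i$ be
the $i$-th forward difference of $P$ at $0$, and put $g(i)=((1-p)/p)^id_i$.
Newton's formula $P(j)=\sum_i\binom jid_i$ gives
\begin{equation}\label{eq:g}
\E\,g(\Bin(j,p))=(1-p)^jP(j).
\end{equation}
For $i\geq1$ we have $d_i=P^{(i)}(x)$ for some $x\in[0,i]$. Cauchy's estimate
on the circle of radius $i^2$ around $x$ yields
$|d_i|\leq i!\,i^{-2i}e^{5ai}\leq e^{5ai}/i!$. With $C_0=10e^{5a}$ it follows
that, for all $i\geq0$,
\begin{equation}\label{eq:gbound}
|g(i)|\leq2^{-i}\exp(2e^{5a}/p)\leq2^{-i}N^{1/5}.
\end{equation}
Define $\widehat F=\sum_{(v,U)}\xi_{v,U}$, where
\[
\xi_{v,U}=f((H^U)_I,v)\;p^{-|U|}\,\mathbf 1\{U\subseteq W_1\}\;g(|J\cap W_2|).
\]
This can be computed as required. Indeed, $uu'$ is an edge of $H^U$ exactly
when $U\setminus\{u,u'\}$ does not separate $u$ from $u'$. A vertex $y\notin U$
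lies in $J$ exactly when, for some $u\in I$, the set $U\setminus\{u\}$ does not
separate $y$ from $u$.

\textbf{Bias and variance:}
By \eqref{eq:F} and \eqref{eq:g}, the candidates with $J=\emptyset$ contribute
exactly $F$ to $\E\widehat F$. By \eqref{eq:count} with $y=v$ and the choice of
$a$, the others contribute at most $\delta N/2$ in absolute value.

For a candidate with $|J|=j$, \eqref{eq:gbound} gives
\[
\E\xi_{v,U}^2\leq p^{-b}N^{2/5}(1-3p/4)^j\leq p^{-b}N^{2/5}e^{-pj/2}.
\]
Two terms are independent unless their sets $U\cup J$ share a vertex $y$. If
$y\in U\cup J$, then $C$ contains $y$ or one of its neighbors. By the
Cauchy--Schwarz inequality and \eqref{eq:count},
\[
\var\widehat F\leq N\Bigl((N^{1/4}+1)\,p^{-b/2}N^{1/5}
\sum_{j\geq0}(j+b+1)^{2b}e^{-pj/4}\Bigr)^2 .
\]
This is at most $N^{19/10}(\log N)^{\cO(1)}=o(N^2)$, and Chebyshev's inequality
applies.
\end{proof}

The remaining step, from distance to many small forbidden subgraphs, is the
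usual one for graphs that can be cut into bounded pieces \cite{BSS,EHNO}.

\begin{thm}\label{th:exact}
For $k'=k$, problem \eqref{eq:test} has a test that makes $\cO(n/\log n)$
queries.
\end{thm}

\begin{proof}
Put $r=\lceil3000k/\epsilon\rceil$, $b=(\Delta+1)^{r+1}$ and
$\delta=\epsilon/500$. Let $f$ indicate that the separation number exceeds $k$.
Call $v\in V$ \emph{defective} if $\sn(G_{B_r(v)})>k$.

\textbf{The test:}
First run the test of Theorem~\ref{th:gap} with $\epsilon/3$ in place of
$\epsilon$, and reject if it does. Then run $\lceil28/\epsilon\rceil$ rounds
with rate $p=4C_0/\log n$. In each round that reaches (R3), compute the
estimator $\widehat F$ for $H=G^R$, and reject if
$\widehat F\geq\epsilon n^{1/3}/120$. The separation statements it needs are
determined by the queried covariances. The number of queries is
$\cO(n/\log n)$.

\textbf{Accuracy of a round:}
Suppose that $R$ satisfies \eqref{eq:parts}. The graph $G^R$ differs from $G_R$
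only by edges inside $\partial R$, so its maximum degree is $\cO(\log n)$. Also
$\log|R|\geq\frac14\log n$. Thus Proposition~\ref{prop:local} applies. All but
$\cO(\log n)$ vertices of $R$ have the same ball of radius $r+1$ in $G^R$ and
in $G$. So, with probability $1-o(1)$, $\widehat F$ differs from the number of
defective vertices in $R$ by at most $\epsilon n^{1/3}/250+\cO(\log n)$.

\textbf{Correctness:}
Under $H_0$ there are no flagged parts and no defective vertices. The test then
accepts with probability $1-o(1)$.

Assume $H_1$. If $G$ is $\epsilon/3$-far from $\sn\leq65k$, the first stage
rejects with probability at least $2/3$. Otherwise, deleting fewer than
$\epsilon n/3$ vertices leaves a graph of treewidth at most $975k$. Root a tree
decomposition of it, and take a lowest node whose subtree covers more than $r$
vertices. Deleting its bag leaves the other covered vertices in components of
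size at most $r$. Set these aside and repeat. In total at most
$(975k+1)n/r\leq\epsilon n/3$ more vertices are deleted, and all remaining
components have size at most $r$.

By $H_1$ and Lemma~\ref{lem:sn}(ii), the components with separation number
above $k$ contain at least $\epsilon n/3$ vertices. All of these are defective.
Hence the parts in which at least a fraction $\epsilon/6$ of the vertices is
defective cover at least $\epsilon n/6$ vertices. Under \eqref{eq:parts}, such
a part is flagged or has at least $\epsilon n^{1/3}/60$ defective vertices.
Each round therefore rejects with probability at least
$\epsilon/6-o(1)\geq\epsilon/7$. The test accepts with probability at most
$e^{-4}$.
\end{proof}

\subsection{Lower bounds}

\begin{thm}\label{th:low}
Fix $1\leq k\leq k'$ and $\Delta\geq k'+2$. If $\epsilon>0$ is small enough in
terms of $k$ and $k'$, every test for \eqref{eq:test} observes
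\begin{enumerate}
\item[(i)] $\Omega(n/\log n)$ variables when $k=k'\geq2$;
\item[(ii)] $\Omega(n^{1-1/(k+1)})$ variables in all cases.
\end{enumerate}
\end{thm}

Both parts use one construction. A \emph{gadget} has a constant number $c$ of
\emph{fixed} vertices, one of which is called $u$, and a number $Z$ of
\emph{free} vertices. There are two types.
\begin{enumerate}
\item[(G1)] A clique on $k+2$ fixed vertices, in which one edge $uu'$ is
subdivided by the free vertices.
\item[(G2)] A clique on $u$ and $Z\leq k'+1$ free vertices.
\end{enumerate}
Let $\mu_0,\mu_1$ be laws on the non-negative integers with a common mean
$\bar z=\cO(1)$, and put $m=\lfloor n/(4(c+1+\bar z))\rfloor$. Take a path on
$m+1$ fixed vertices, starting at $o$, and call it the spine. Join each of its
first $m$ vertices to the vertex $u$ of its own gadget. All gadgets have the
same type. Under $H_\theta$, their numbers $Z_1,\ldots,Z_m$ of free vertices
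are independent with law $\mu_\theta$. Finally, subdivide the last edge of the
spine by
\[
Z_0=n-1-(c+1)m-\sum_{i=1}^mZ_i
\]
free vertices. Note that $\E Z_0\geq n/2$. Fixed vertices have fixed labels,
and the free ones are labeled uniformly at random.

To define $\Sigma$, give the graph on the fixed vertices, before any
subdivision, independent resistances uniform on $(0,1)$. Put each subdividing
vertex at an independent uniform point of its resistor, and take the network
model. For a free vertex $v$ of a gadget of type (G2), set
\[
X_v=\beta_vX_u+\langle\eta_v,\zeta_u\rangle .
\]
Here the $\zeta_u$ are independent standard Gaussian noise vectors in
$\R^{k'+1}$. The $(\beta_v,\eta_v)$ are parameters, drawn independently from
the standard Gaussian law on $\R^{k'+2}$.

Given the graph, its edge resistances and the parameters have a joint density.
For type (G1), $\Sigma$ is thus almost surely strongly faithful by
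Lemma~\ref{lem:generic}. For type (G2), every network model on $G$ is of the
stated form: regress each clique on $X_u$ and write the residual covariance as
a Gram matrix. So some value of the parameters is strongly faithful. As the
minors are rational in the parameters, almost every value is.

\begin{lem}\label{lem:null}
We have $\sn(G)\leq k$ if the gadgets are of type (G1) with $k\geq2$ and
$Z_1,\ldots,Z_m\geq1$, or of type (G2) with $Z_1,\ldots,Z_m\leq k$.
\end{lem}

\begin{proof}
Let $|W|=N\geq k+2$. We find pieces as in the proof of Lemma~\ref{lem:sn}. If
no gadget contains more than half of $W$, delete a weighted median of the
spine. Its two sides and its gadget each contain at most $N/2$ vertices of $W$.
Since $N-1>N/2$, at least two of these pieces are non-empty.

Now suppose that one gadget contains more than half of $W$, and let $O$ be the
rest of $W$. For type (G2), the gadget has at most $k+1$ vertices, so
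$O\neq\emptyset$. Delete all but one of its vertices in $W$.

For type (G1), let $P$ consist of the free vertices of the gadget in $W$. Let
$D$ consist of its fixed vertices in $W$ other than $u,u'$. Note that $N\geq4$.
\begin{itemize}
\item If $|P|>N/3$, delete $u$ and the $(\lfloor N/3\rfloor+1)$-th vertex of
$P$, counted from $u$. This cuts off $\lfloor N/3\rfloor$ vertices. The rest is
non-empty and has size at most $2N/3$.
\item If $P=O=\emptyset$, then $W$ consists of all the fixed vertices of the
gadget. Delete $D$. The remaining vertices $u,u'$ are not adjacent, because
$Z\geq1$.
\item Otherwise delete $u,u'$ and all but $\min\{2,|D|\}$ vertices of $D$, at
most $k$ vertices in total. The pieces are $P$, $O$ and the rest of $D$. At
least two are non-empty. This is clear if $D\neq\emptyset$. If $D=\emptyset$,
it follows from $|P|+|O|\geq N-2\geq N/2$ and $|P|,|O|<N/2$.\qedhere
\end{itemize}
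\end{proof}

\begin{lem}\label{lem:moments}
Suppose that $\mu_0,\mu_1$ are supported on $\{0,\ldots,\Lambda\}$, have equal
moments of orders $1,\ldots,L$, and have variances at most $\sigma^2=o(n)$. Let
$p\to0$ with $pn\to\infty$. For any algorithm that observes at most $pn/4$
variables, the acceptance probabilities in the two models differ by at most
\begin{equation}\label{eq:adv}
n\sum_{i>L}\binom\Lambda i(2p)^i+2\sigma\sqrt p+o(1).
\end{equation}
\end{lem}

\begin{proof}
By Chebyshev's inequality, the event $Z_0<0$, on which the model is undefined,
has probability $o(1)$. Reveal the covariance matrix of the fixed vertices and
a $p$-sample of the free ones, listed in random order. With probability
$1-o(1)$ the sample has at least $pn/4$ elements. The algorithm can then be
simulated, because the free labels are uniformly random.

Let $Z_i'\sim\Bin(Z_i,p)$, $0\leq i\leq m$, be the numbers of sampled free
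vertices. By the series rule and the independence of the parameters, the law of
the revealed matrix given these numbers does not depend on the hypothesis. So
it is enough to compare the laws of $(Z_0',\ldots,Z_m')$.

We use $\TV(\Bin(z,p),\Po(zp))\leq p$ from \cite{BH}, and the Hellinger bound
$\TV(\Po(\lambda),\Po(\lambda'))\leq|\sqrt\lambda-\sqrt{\lambda'}|$. Under each
hypothesis, replacing $Z_0'$ by an independent $\Po(p\,\E Z_0)$ variable costs
at most
\[
p+\E|Z_0-\E Z_0|\sqrt{p/\E Z_0}\leq p+\sigma\sqrt p
\]
in total variation. The new variable has the same law under both hypotheses.

The counts $Z_1',\ldots,Z_m'$ are independent, with generating function
\[
\E(1+p(x-1))^{Z}=\sum_i\E\binom Zi\,p^i(x-1)^i .
\]
The terms with $i\leq L$ agree under $\mu_0$ and $\mu_1$. The absolute values
of the coefficients of $(x-1)^i$ sum to $2^i$. Adding over the $m\leq n$
gadgets gives the first term of \eqref{eq:adv}.
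\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
For a finite set $\cZ$ of non-negative integers, let
$w_z=\prod_{z'\in\cZ\setminus\{z\}}(z-z')^{-1}$. These are the weights of a
divided difference, so $\sum_zw_zz^i=0$ for $0\leq i\leq|\cZ|-2$. Divide the
positive and negative parts of $w$ by $\frac12\sum_z|w_z|$. This gives two laws
with disjoint supports and equal moments up to order $|\cZ|-2$.

(i) Use type (G1), $L=\lceil2\log_2n\rceil$ and
$\cZ=\{j^2:0\leq j\leq L\}\cup\{2,3\}$. A support of this form appears in
\v{S}palek's dual polynomial for the OR function \cite{Spa}. We have
$|w_0|^{-1}=6(L!)^2$ and, for $1\leq j\leq L$,
\[
\prod_{0\leq i\leq L,\ i\neq j}|j^2-i^2|
=\tfrac12(L-j)!\,(L+j)!\geq\tfrac12(L!)^2 .
\]
Hence, for $1\leq j\leq L$ and $z\in\{2,3\}$,
\[
\frac{|w_{j^2}|}{|w_0|}\leq\frac{12}{|j^2-2|\,|j^2-3|}=\cO(j^{-4}),
\qquad
\frac{|w_z|}{|w_0|}=\frac6z\prod_{i=1}^L\frac{i^2}{|i^2-z|}=\cO(1).
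\]
So the normalizing constant is of order $|w_0|$. Let $\mu_1$ be the law that
charges $0$. Then $\mu_1(0)=\Omega(1)$ and $\mu_0(0)=0$. Both laws have mean
$\cO(1)$ and variance $\cO(L)$.

By Lemma~\ref{lem:null}, the first model satisfies $H_0$. With probability
$1-o(1)$, the second has $\Omega(n)$ disjoint cliques on $k+2$ vertices, and so
satisfies $H_1$ for small $\epsilon$. Take $p=c_0/L$ with $c_0\leq1/(4e)$.
Since $\binom{L^2}i\leq(eL)^i$ for $i>L$, the bound \eqref{eq:adv} is at most
$n2^{-L}+\cO(\sqrt{c_0})+o(1)$. This is below $1/4$ for small $c_0$, so $pn/4$
variables do not suffice.

(ii) Use type (G2), $L=k$ and $\cZ=\{0,\ldots,k\}\cup\{k'+1\}$. Let $\mu_1$ be
the law that charges $k'+1$. By Lemma~\ref{lem:null}, the first model satisfies
$H_0$. With probability $1-o(1)$, the second has $\Omega(n)$ disjoint cliques
on $k'+2$ vertices. The bound \eqref{eq:adv} is $\cO(np^{k+1})+o(1)$. This is
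below $1/4$ for $p=c_0n^{-1/(k+1)}$ with small $c_0$.
\end{proof}

\begin{rem}
Part (i) uses the fact that subdividing an edge can lower the separation number
of \cite{DLZ}. Treewidth is unchanged by subdivision, and we do not know
whether testing $\tw(G)\leq k$ also requires $n^{1-o(1)}$ variables for some
fixed $k$.
\end{rem}

\section{Non-Gaussian case}\label{sec:ng}

Our tests use only ranks of submatrices of $\Sigma$. They therefore apply to
the partial correlation graph of any random vector with a strongly faithful
covariance matrix. As noted in \cite{DLZ}, nonparanormal models can be handled
in the same way. Each entry of their latent correlation matrix is a function of
Kendall's coefficient of the two variables concerned \cite{LHYLW}, so no
further variables have to be observed.

Proposition~\ref{prop:local} needs no covariance structure at all. Suppose that
the conditional independences of a distribution are exactly the separations of
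a graph of bounded degree. Then the frequency of every rooted ball of a fixed
radius can be estimated, to any fixed accuracy, from conditional independence
statements of bounded order among $\cO(n/\log n)$ random variables. In
particular, this holds for the average degree. Without a bound on the
separation number, this statement concerns only the number of observed
variables and not the number of queries.

\begin{thebibliography}{99}

\bibitem{BH} A.~D. Barbour and P. Hall. On the rate of Poisson convergence.
\emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.

\bibitem{BFRSW} T. Batu, L. Fortnow, R. Rubinfeld, W.~D. Smith and P. White.
Testing closeness of discrete distributions. \emph{J. ACM} 60, 2013.

\bibitem{BSS} I. Benjamini, O. Schramm and A. Shapira. Every minor-closed
property of sparse graphs is testable. \emph{Adv. Math.} 223, 2010.

\bibitem{BBNW} H. Bennett, M. Black, A. Nayyeri and E. Warton. Graph inference
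with effective resistance queries. arXiv:2502.18350, 2025.

\bibitem{BCLZ} S. Burova, F. Calvillo, G. Lugosi and P. Zwiernik. Testing
properties of trees in graphical models with covariance queries.
arXiv:2605.15996, 2026.

\bibitem{DLZ} L. Devroye, G. Lugosi and P. Zwiernik. Property testing in
graphical models: testing small separation numbers. arXiv:2405.10412, 2024.

\bibitem{DLZ2} L. Devroye, G. Lugosi and P. Zwiernik. Learning latent tree
models with small query complexity. arXiv:2408.15624, 2024.

\bibitem{DF} P. Diaconis and D. Freedman. Finite exchangeable sequences.
\emph{Ann. Probab.} 8, 1980.

\bibitem{DN} Z. Dvo\v{r}\'ak and S. Norin. Treewidth of graphs with balanced
separations. \emph{J. Combin. Theory Ser. B} 137, 2019.

\bibitem{EHNO} A. Edelman, A. Hassidim, H.~N. Nguyen and K. Onak. An efficient
partitioning oracle for bounded-treewidth graphs. arXiv:1106.4587, 2011.

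\bibitem{FM} U. Feige and M. Mahdian. Finding small balanced separators.
\emph{Proc. STOC}, 2006.

\bibitem{FV} F.~V. Fomin and Y. Villanger. Treewidth computation and extremal
combinatorics. \emph{Combinatorica} 32, 2012.

\bibitem{GR} O. Goldreich and D. Ron. Property testing in bounded degree
graphs. \emph{Algorithmica} 32, 2002.

\bibitem{GT} I.~J. Good and G.~H. Toulmin. The number of new species, and the
increase in population coverage, when a sample is increased.
\emph{Biometrika} 43, 1956.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{KLW} S. Kannan, E. Lawler and T. Warnow. Determining the evolutionary
tree using experiments. \emph{J. Algorithms} 21, 1996.

\bibitem{LHYLW} H. Liu, F. Han, M. Yuan, J. Lafferty and L. Wasserman.
High-dimensional semiparametric Gaussian copula graphical models.
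\emph{Ann. Statist.} 40, 2012.

\bibitem{LTVZ} G. Lugosi, J. Truszkowski, V. Velona and P. Zwiernik. Learning
partial correlation graphs and graphical models by covariance queries.
\emph{J. Mach. Learn. Res.} 22(203), 2021.

\bibitem{PR} M. Parnas and D. Ron. Testing metric properties.
\emph{Inform. and Comput.} 187, 2003.

\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower
bounds for approximating distribution support size and the distinct elements
problem. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{RS2} N. Robertson and P.~D. Seymour. Graph minors II. Algorithmic
aspects of tree-width. \emph{J. Algorithms} 7, 1986.

\bibitem{RS13} N. Robertson and P.~D. Seymour. Graph minors XIII. The disjoint
paths problem. \emph{J. Combin. Theory Ser. B} 63, 1995.

\bibitem{Spa} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{STD} S. Sullivant, K. Talaska and J. Draisma. Trek separation for
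Gaussian graphical models. \emph{Ann. Statist.} 38, 2010.

\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an
$n/\log(n)$-sample estimator for entropy and support size, shown optimal via
new CLTs. \emph{Proc. STOC}, 2011.

\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and
optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019.

\end{thebibliography}

\end{document}
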